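# ISLA's Exact Invariances: A Short, Measure-Based Proof from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A computation cannot depend on what it never reads. ISLA (Sharpe, 2026), a transformer for boundary-driven PDEs, is equivariant under rigid motions, reflections, and changes of units. It ignores the order of its cells, the common scale of their measures, and their splitting into coincident copies, and it treats query points independently. The original proof follows these transformations through the network stage by stage. We prove the whole theorem by removing all but one of them at the input. The network reads its cells only through a probability law, and it reads positions only through dimensionless offsets. What remains of any transformation is one orthogonal matrix, which commutes with the three kinds of operation that the network uses. The argument covers surface and interior outputs of every rank and parity at once, and it uses no outside result.

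## 1 Introduction

To give a boundary-value problem to a neural surrogate, one must choose a frame, units, a list of boundary cells, and a list of query points. Theorem 1 of Sharpe (2026) shows that ISLA (Invariant Slice Attention) responds to these choices as the physical solution does, whatever its learned parameters.

The proof given there, the only one that we know, is arranged like the network. A lemma describes how weighted averages of scalars, vectors, and points transform. It is applied to the slice blocks by induction, then to the output head, and then to the interior queries. Coincident copies of a cell receive a second induction.

Our proof rests on three observations. *Observation 1: the network reads the law of the cells.* Reordering, rescaling the measures, and splitting all leave this law as it is. *Observation 2: the network reads dimensionless offsets.* These contain no origin and no units, so only a rotation or reflection is left. *Observation 3: the network uses three kinds of operation.* Each commutes with an orthogonal matrix, so the layers need no separate arguments.

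**Contributions.** First, we combine the first three clauses of the theorem in one identity (Section 4). Second, we prove it in three short steps (Appendix A). Third, the identity directly covers copies with unequal shares of the measure, where the original proof writes out equal shares. The theorem and the architecture are Sharpe's, and the tools are classical (Section 5).

## 2 What a Prediction Can Depend On

**Setting.** A *cell* in $\mathbb R^d$ consists of a condition label $b$, the vertex set of a $(d-1)$-simplex with centroid $x$, a unit normal $n$, and boundary data, which are true tensors of rank at most two. A *case* is a finite list of cells $c_j$, a measure $a_j>0$ given with each, and global data $G$, made of unit directions $g_k$ and scalars. The model predicts at a *site* $z$, which is a cell or a query point.

The *units* of a datum or output are a list $\kappa=(\kappa_0,\kappa_1,\dots)$ of exponents, one for length and one for each declared scale. If no units are declared, $\kappa=0$. An output also has a parity, $\pi=0$ (even) or $\pi=1$ (odd).

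**Transformations.** For $R\in O(d)$ and a tensor $X$ of rank $p$, write $R\cdot X=R^{\otimes p}X$. Thus $R$ fixes scalars. A *transformation* $T=(R,t,\chi)$, with $t\in\mathbb R^d$ and positive factors $\chi=(\chi_0,\chi_1,\dots)$, acts on points, normals, directions, and data $D$ by

$$
x\mapsto\chi_0Rx+t,\qquad n\mapsto Rn,\qquad g_k\mapsto Rg_k,\qquad D\mapsto\chi^\kappa\,R\cdot D,
$$

where $\chi^\kappa=\prod_\ell\chi_\ell^{\kappa_\ell}$. It keeps the labels and multiplies all measures by $\chi_0^{d-1}$.

**The law of a boundary.** Let $A=\sum_ja_j$. The *law* $P$ of a case is the distribution of a cell drawn from the list with probabilities $a_j/A$, and $\mathbb E$ is its expectation. Neither the measure nor the index is part of a cell, so coincident copies are the same cell and their probabilities add. Hence $P$ is unchanged by a permutation, by a common rescaling of the measures, and by splitting into copies in any proportions. Applying $T$ to a case replaces $P$ by $T_\#P$, the distribution of $Tc$ when $c$ has law $P$.

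## 3 The ISLA Architecture

This section restates the model of Sharpe (2026). The letter $\Phi$ denotes a fixed function from lists of scalars to lists of scalars, which may differ at each occurrence. Its form plays no part in the proof and is recorded in Appendix B. We write $\hat v=\operatorname{unit}(v)=v/\|v\|$. Norms in denominators and arguments of logarithms have positive floors, which are constants in the scaled variables.

### 3.1 Scales and Weighted Means

The length scale $S_0=L$ is given by

$$
L^2=2\,\mathbb E\Big[\|x-\mathbb Ex\|^2+\frac1{d(d+1)}\sum_{\text{vertices }y}\|y-x\|^2\Big].\tag{1}
$$

Every other scale $S_\ell$ is defined by a datum with the units of $S_\ell$. It is either a global value or the root-mean-square magnitude of a boundary field, under $P$ conditioned on the cells that carry the field. For a vector field $v$, the direction of the conditional mean of $v/S_\ell$ is appended to the $g_k$. Each datum is then divided by $S^\kappa=\prod_\ell S_\ell^{\kappa_\ell}$, and each position becomes $r=x/L$. The scaled global scalars are called $\sigma$.

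The cells that the network uses are its *tokens*. For now every cell is a token. The mean of values $f_j$ with scalar scores $\lambda_j$ is

$$
\langle f_j\rangle_{\lambda_j}=\frac{\sum_jw_je^{\lambda_j}f_j}{\sum_jw_je^{\lambda_j}},
\qquad w_j=e^{\beta_{b_j}}\frac{a_j}{A_{b_j}},\tag{2}
$$

where $A_b$ is the total measure of condition $b$ and $\beta_b$ is learned. With one declared condition, $w_j=a_j$. In what follows, a subscript $j$ refers to the cell being summed over, and unsubscripted quantities such as $r$, $n$, and $h$ belong to the site.

### 3.2 Cells and Slices

Let $v,v'$ range over a cell's vector data, $Q$ over its rank-two data, and $f,f'$ over $n$ and the $g_k$. The cell's *state* $h$ is a list of scalars. It starts as a function, chosen by $b$, of $\sigma$, the scalar data, and

$$
n\cdot g_k,\quad v\cdot f,\quad\|v\|,\quad v\cdot v',\quad f^\top Qf',\quad\operatorname{tr}Q,\quad\|Q\|_F.
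$$

The cell also has vector channels $V$, which are linear combinations of the $v$ and $Qf$, and tensor channels $U$, which are linear combinations of the $Q$. Their coefficients are learned and depend on $b$.

Each block then computes, for every slice $s$,

$$
\begin{aligned}
\Delta_s&=\langle\Phi(h_j)\rangle_{\Phi_s(h_j)},\qquad\lambda_s=\Phi_s(h,\Delta),\\
\rho_s&=r-\langle r_j\rangle_{\lambda_{js}},\qquad m_s=\operatorname{unit}\langle n_j\rangle_{\lambda_{js}},\\
\xi_s&=\big(\|\rho_s\|,\ \log\|\rho_s\|,\ \hat\rho_s\cdot g_k,\ \hat\rho_s\cdot n,\ \hat\rho_s\cdot m_s,\ n\cdot m_s,\ \hat\rho_s\cdot V,\ \hat\rho_s^\top U\hat\rho_s\big),\\
Z_s&=\langle\Phi(h_j)\rangle_{\Phi(\lambda_{js},\,\xi_{js})},\qquad h\leftarrow\Phi(h,\lambda,\xi,Z).
\end{aligned}\tag{3}
$$

### 3.3 Query Points

Let $\Gamma$ be the union of all cells, oriented by their normals. A query point $x$ has a signed distance $\delta$ to $\Gamma$, positive on the side to which the normals point. In place of a normal it has $n=(x-x^*)/\delta$, where $x^*$ is its nearest point on $\Gamma$. A query that lies on a cell takes that cell's normal. If several directions tie, $n$ is the point of least norm in their convex hull.

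A query has zero channels and the initial state $\Phi(n\cdot g_k,\sigma,\delta/L)$. In each block it applies (3), whose means still run over cells only. It then performs the *boundary read*: with offsets $o_j=r-r_j$,

$$
\begin{aligned}
\iota_j&=\Big(\|o_j\|,\ \log\|o_j\|,\ \log\tfrac{\|o_j\|}{|\delta/L|},\ \hat o_j\cdot n_j,\ \hat o_j\cdot n,\ n\cdot n_j,\ \hat o_j\cdot g_k,\ n_j\cdot g_k,\ \hat o_j\cdot V_j,\ n\cdot V_j\Big),\\
h&\leftarrow\Phi\big(h,\ \langle\Phi(h_j)\rangle_{\Phi(\iota_j,h,h_j)}\big),
\end{aligned}\tag{4}
$$

with one mean for each attention head.

### 3.4 Even and Odd Outputs

The head applies the first line of (3) to the final states and sets

$$
\omega=\operatorname{softmax}_s(\lambda_s),\qquad
u=\operatorname{unit}\Big(r-\sum_s\omega_s\langle r_j\rangle_{\lambda_{js}}\Big).\tag{5}
$$

Its basis vectors are the $g_k$, $n$, $u$, and $(f\cdot u)u-f$ for $f\in\{n,g_k\}$. An output, before any target standardization, is

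$$
Y=S^\kappa\sum_B\Phi_B(h)\,B.\tag{6}
$$

For an even output, each $B$ is a tensor product of basis vectors and identity tensors $I$, with its indices in some order. For an odd output, each $B$ also contains the Levi-Civita tensor $\varepsilon$ exactly once. It occurs in a cross product of two of $g_k,n,u$ (for $d=3$), in the perpendicular of one of them (for $d=2$), or alone.

**Approximations.** The implementation may use a weighted draw of cells as its tokens, and it raises any weight below $10^{-12}A$ to that floor before normalizing. It also builds trees from the tokens, and (4) may use a cluster's summary in place of its members. A query accepts a cluster by a test that involves only the cluster, the query's position, and an opening angle $\theta\ge0$. At $\theta=0$ no cluster is accepted.

## 4 Guarantees

Call a case *exact* if every cell is a token and no measure is below the floor. For predictions at query points, require also that $\theta=0$ and that $\Gamma$ is closed.

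**Theorem 1** (Exact invariances; Sharpe, 2026). *Fix any parameters for which the model is defined, and use exact arithmetic. Clauses (i) to (iii) compare two exact cases, at any cell or at any query point with a unique nearest point on $\Gamma$.*

*(i) Under a rigid motion or reflection $(R,t)$, the output at the moved site is $(\det R)^\pi\,R\cdot Y$.*

*(ii) Under a rescaling $\chi$ of length and of the declared scales, the states stay the same and an output with units $\kappa$ is multiplied by $\chi^\kappa$.*

*(iii) The outputs stay the same if the cells are permuted, if all measures are multiplied by one positive number, or if a cell is replaced by coincident copies whose measures add up to its own.*

*(iv) The output at a query point depends only on that point, the boundary, and the global data. This holds for every case, exact or not, every $\theta\ge0$, and every fixed draw of tokens.*

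Clauses (i) to (iii) are instances of one identity. If a second case, marked by primes, has law $P'=T_\#P$ and global data $G'=TG$, then

$$
Y'(Tz)=\chi^\kappa(\det R)^\pi\,R\cdot Y(z).\tag{7}
$$

Appendix A proves (7), with one step for each observation of Section 1, and deduces the theorem.

**What is saved.** Table 1 lists the arguments that the proof no longer needs. Three ingredients are the same as in the original: the homogeneity of the scales, the use of weights that sum to one, and the reason for (iv).

**Table 1: Only the orthogonal matrix is followed through the network.**

| | Sharpe (2026), Appendix A.2 | This proof |
|---|---|---|
| Cell order, scale of measures | carried through the lemma and the blocks | absent from $P$ |
| Coincident copies | a second induction | absent from $P$ |
| Translations | a transformation rule for points, applied to block and head anchors | absent from the offsets |
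| Rotations, reflections | embedding, blocks, head, and queries in turn | three kinds of operation, once |
| Odd parity | cross products, perpendiculars, and $\varepsilon$ | linearity in $\varepsilon$ |

## 5 Related Work

The closest work is the proof of Sharpe (2026). Attention has been written as a map of a probability measure by Vuckovic et al. (2020) and Sander et al. (2022), and as a function of a measure and a point by Furuya et al. (2024). Our first step applies that view to raw cells, so that it includes the scales and the surface. Weighting attention by token size appears in token merging (Bolya et al., 2023). Li et al. (2026, Proposition S3) prove that area-weighted slice readouts are invariant under copying, and Du & Chen (2026) study splitting for measure-aware attention.

Our second step is dimensional analysis (Buckingham, 1914; Villar et al., 2022) together with the usual passage to differences of positions (Villar et al., 2021). The third is the classical covariance of tensor expressions, which Villar et al. (2023) advocate for machine learning. We need none of the converse results that characterize all equivariant maps (Gregory et al., 2024). Deducing a program's symmetries from the operations that it may use is also the idea of Kennedy (1997) and Atkey et al. (2013).

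## 6 Limitations and Conclusion

**Limitations.** As in the original, clauses (i) to (iii) do not cover token draws, $\theta>0$, or rounding. Clause (iii) at query points uses Sharpe's definition of $\Gamma$ as the union of the cells. An implementation that signed $\delta$ by summing solid angles over the list would count a repeated cell several times, and could violate that clause. We do not treat convergence under remeshing, which is a separate proposition of the source.

**Conclusion.** ISLA is a tensor expression in dimensionless offsets and data, averaged under the law of a random boundary cell. Its exact invariances follow from this form, so they persist under any change to the scalar maps $\Phi$ or to the number of blocks.

## References

Atkey, R., Johann, P., and Kennedy, A. Abstraction and invariance for algebraically indexed types. *POPL*, 2013.

Bolya, D., et al. Token merging: Your ViT but faster. *ICLR*, 2023.

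Buckingham, E. On physically similar systems; illustrations of the use of dimensional equations. *Physical Review*, 4:345–376, 1914.

Du, Y. and Chen, S. Refinement symmetry in multimodal transformers. arXiv:2609.32669, 2026.

Furuya, T., de Hoop, M. V., and Peyré, G. Transformers are universal in-context learners. arXiv:2408.01367, 2024.

Gregory, W. G., Tonelli-Cueto, J., Marshall, N. F., Lee, A. S., and Villar, S. Tensor learning with orthogonal, Lorentz, and symplectic symmetries. arXiv:2406.01552, 2024.

Kennedy, A. Relational parametricity and units of measure. *POPL*, 1997.

Li, T., Cao, Z., Zhang, Q., Wang, R., Song, B., and Wen, Y. SCANO: Restoring boundary-condition completeness in sampled meshes with a sliced-cross-attention neural operator for 3D thermal fields. arXiv:2611.04603, 2026.

Sander, M. E., Ablin, P., Blondel, M., and Peyré, G. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.

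Sharpe, P. ISLA: A coordinate-free, measure-weighted transformer for boundary-driven PDEs. arXiv:2611.17141, 2026.

Villar, S., Hogg, D. W., Storey-Fisher, K., Yao, W., and Blum-Smith, B. Scalars are universal: Equivariant machine learning, structured like classical physics. arXiv:2106.06610, 2021.

Villar, S., Yao, W., Hogg, D. W., Blum-Smith, B., and Dumitrascu, B. Dimensionless machine learning: Imposing exact units equivariance. arXiv:2204.00887, 2022.

Villar, S., Hogg, D. W., Yao, W., Kevrekidis, G. A., and Schölkopf, B. Towards fully covariant machine learning. arXiv:2301.13724, 2023.

Vuckovic, J., Baratin, A., and Tachet des Combes, R. A mathematical theory of attention. arXiv:2007.02876, 2020.

---

**Appendix overview.** Appendix A contains the complete proof. Appendix B matches Section 3 with the original pseudocode and is not used in the proof.

## A Proofs

### A.1 One Identity

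**Proposition 2.** *Let two exact cases satisfy $P'=T_\#P$ and $G'=TG$. For every site $z$ of the first, the states of the second at $Tz$ equal those of the first at $z$, the slice states $Z_s$ agree, and (7) holds.*

**From the list to the law.** Let $P(b)=A_b/A$ be the probability of condition $b$. Since $a_j/A_{b_j}=(a_j/A)/P(b_j)$, the mean (2) equals

$$
\mathbb E\big[e^{\beta_b+\lambda}f/P(b)\big]\Big/\,\mathbb E\big[e^{\beta_b+\lambda}/P(b)\big].
$$

This includes the case of one condition, where $e^{\beta_b}/P(b)$ cancels. The scales are defined from $P$ and $G$, and $\Gamma$ is the union of the cells in the support of $P$. Written this way, no formula of Section 3 mentions the list. Read in order, the formulas define every state and output as a function of $P$, $G$, and the site. We may therefore replace the second list by any exact list with the same law. Take the cells $Tc_j$ with the old measures $a_j$, so that the two cases have the same labels and weights.

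**From the transformation to $R$.** The map $T$ multiplies distances by $\chi_0$, and it multiplies the magnitude of the datum that defines $S_\ell$ by $\chi_\ell$. By (1) and the definition of the other scales, $S'_\ell=\chi_\ell S_\ell$ for all $\ell\ge0$. Hence $X'=R\cdot X$ for each of the quantities

$$
X=D/S^\kappa,\qquad g_k,\qquad n,\qquad\delta/L,\qquad o_j=r-r_j.\tag{8}
$$

For an appended $g_k$, this holds because means and $\operatorname{unit}$ commute with $R$. For $\delta$ and $n$ at a query, it holds because $T$ preserves nearest points and the sides of the oriented surface, and $R$ preserves convex hulls and norms.

The weights in each mean sum to one, as do the $\omega_s$. The other two uses of position, in (3) and (5), can therefore be written as

$$
\rho_s=\langle o_j\rangle_{\lambda_{js}},\qquad
u=\operatorname{unit}\sum_s\omega_s\langle o_j\rangle_{\lambda_{js}}.
$$

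So, apart from the final factor $S^\kappa$, Sections 3.2 to 3.4 read only the labels, the weights, the quantities (8), and the constant tensors $I$ and $\varepsilon$.

**Through the operations.** These sections use three kinds of operation, and each commutes with $R$.

1. *Functions of scalars* do so because $R$ fixes scalars.
2. *Linear combinations with scalar coefficients* do so because $R$ acts linearly. They include every mean and the division in $\operatorname{unit}$.
3. *Tensor products, with indices reordered or contracted,* do so because $R$ acts on each index separately and $R^\top R=I$. They include inner products, squared norms, traces, $Qf$, and the contractions with $\varepsilon$ that form cross products and perpendiculars.

Also $R\cdot I=I$. If the second case used $R\cdot\varepsilon$ in place of $\varepsilon$, every input of these operations would be the image under $R$ of its counterpart, and so would every result. In particular, all the scalars computed would agree.

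Now $R\cdot\varepsilon=(\det R)\,\varepsilon$. States and even outputs do not involve $\varepsilon$, and odd outputs are linear in it. Restoring $\varepsilon$ thus keeps the states and multiplies an output by $(\det R)^\pi$. Finally, the factor $S^\kappa$ in (6) becomes $\chi^\kappa S^\kappa$, which gives (7). $\square$

### A.2 Proof of Theorem 1

**Clauses (i) to (iii).** A transformed case has law $T_\#P$. Proposition 2 gives (i) when all $\chi_\ell=1$, and (ii) when $R=I$ and $t=0$. The changes in (iii) leave $P$ unchanged, so (iii) is the case in which $T$ is the identity.

**Clause (iv).** Take any case, and fix $\theta$ and the draw. The scales, $\Gamma$, the tokens with their weights and states, the trees, and the means in (3) and (5) are computed without reading a query. At a query $x$, the values $\delta$ and $n$ and the accepted clusters depend only on these objects and on $x$. Each remaining step combines these objects with quantities already computed at $x$. No other query is read. $\square$

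## B The Scalar Maps in Full

Line numbers refer to Algorithm 1 of Sharpe (2026). Section 3.1 covers lines 1 to 6, Section 3.2 lines 7 to 24, Section 3.3 lines 25 to 39, and Section 3.4 lines 40 to 44. The channels $V$ and $U$ are those of its Appendix B.4. Write $\tilde h=\operatorname{LN}(h)$ for the layer normalization of a state. Every dot product below pairs lists of scalars, on which $R$ does not act.

- **Initial states (lines 7 and 27).** A two-layer perceptron is applied. Each condition has its own first layer, and so do the queries.
- **Summaries $\Delta_s$ (line 10).** The values are $W^{\rm pv}\tilde h_j$ and the scores are $C^{-1/2}p_s^0\cdot W^{\rm pk}\tilde h_j$, where $C$ is the width and the $p_s^0$ are learned.
- **Scores $\lambda_s$ (lines 10 and 11).** The score is 10 times the cosine similarity of $\tilde h$ and $p_s^0+\bar\gamma\Delta_s^{\rm c}/(\operatorname{rms}\Delta^{\rm c}+\bar\gamma)$. Here $\Delta^{\rm c}$ is $\Delta$ centered over the slices, and $\bar\gamma$ is a learned gain times $\operatorname{rms}p^0$.
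- **Slice states $Z_s$ (lines 16, 17, and 19).** The values are $\tilde h_j$ and the scores are $\lambda_{js}+w_\xi\cdot\xi_{js}$.
- **Update (lines 18, 20 to 22, and 33 to 36).** A residual perceptron is applied to each $Z_s$. The results and the $\xi_s$ are averaged with weights $\operatorname{softmax}_s(\lambda_s+w_\xi\cdot\xi_s)$. An affine map of $\tilde h$ and these two averages is added to $h$, and another residual perceptron follows.
- **Boundary read (lines 29, 37, and 38).** A head's score is a learned function of $\iota_j$ plus a scaled dot product of a projection of $\tilde h$ with a key computed from $h_j$. Its value is also computed from $h_j$. A projection of the heads' means is added to $h$.
- **Head (lines 41 to 43).** The first line of (3) is used with its own parameters and without layer normalization. The coefficients $\Phi_B(h)$ are affine in $\tilde h$.
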